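# Distributed Bandits with Private Arm Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative bandits in which each of $M$ agents can pull only a local subset of $K$ arms and initially knows only its own subset. We ask how many messages are needed for regret whose leading term does not grow with $M$. Up to a constant factor, the agents must send as many messages as it takes to spell out their subsets. For subsets of size $k\le K/2$ and a wide range of parameters, this number is $\Theta\big(M\log\binom Kk/\log K\big)$. The best earlier lower bound we know is $\Omega(M)$. Below this threshold, the optimal regret with $C$ messages and gaps at least $\Delta$ is of order $\frac{Mk}{\Delta}\min\{\log T,\,M\log\binom Kk/C\}$. For independent random subsets and $M\ge K$, the threshold becomes $M\min\{k,K/k\}$ up to logarithmic factors.

## 1 Introduction

In a stochastic multi-armed bandit, a learner must sample every inferior arm about $\log T$ times over $T$ rounds to be sure that it is inferior [2, 3]. Learners who face the same arms can divide this work, provided that they communicate.

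When all agents can pull all arms, little communication is needed. Near-optimal worst-case regret is possible with communication $O(M\log(MK))$ [4], and optimal gap-dependent regret is possible with a number of messages independent of $T$ [5, 6]. These protocols benefit from the fact that the best arm is the same for everyone.

### 1.1 Distributed Bandits with Private Arm Sets

Yang, Chen, Hajiesmaili, Lui and Towsley [1] introduced a heterogeneous model, AC-CMA2B. Agent $j$ has a local set $\mathcal K_j$ and its own action rate, and it competes with its best local arm. Their algorithm CO-AAE has leading regret $O(\sum_i\log T/\tilde\Delta_i)$ and leading message count $O(M\sum_i\log T/\tilde\Delta_i^2)$, where $\tilde\Delta_i$ is the smallest positive local gap of arm $i$. They left open the least communication that keeps the regret independent of the number of agents.

CO-AAE addresses each observation to agents that hold the arm, and [1] does not count the cost of finding out who they are. We answer the open question when this cost is counted, that is, when each agent starts out knowing only its own set. Later work makes the same kind of assumption: the agents of [10] do not know which arms their neighbors can pull, and the agent-specific rewards of [7] are private.

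### 1.2 Motivating Application

Suppose that many websites choose advertisements from one catalogue, and each site accepts only some of them. Announcing the best advertisement does not help a site that cannot display it. The site could upload its whole list, but one might hope that a short dialogue, combined with a few local trials, would do almost as well. We show that it cannot.

### 1.3 Contributions

First, we prove a lower bound for each agent, for all set sizes from $2$ to $K/2$ and all rates and delays (Theorem 1). It allows interaction, shared randomness and signaling through the timing of messages. Well below the threshold, cooperation does not even improve the leading constant of the regret (Theorem 2).

Second, we give an algorithm, CO-SAE, that matches the lower bound (Theorem 3). For equal set sizes and unit rates, the two results determine the tradeoff between regret and messages up to constants, in the parameter range of Corollary 1.

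Last, we treat sets drawn at random, independently of the means (Theorem 4). The cost is then largest for sets of about $\sqrt K$ arms.

The closest lower bound is that of Wang, Hu, Chen and Wang [4]: fewer than $M/3000$ messages force worst-case regret $\Omega(M\sqrt{KT})$. Other lower bounds concern communication rounds [11] or linear bandits [12]. For heterogeneous sets, [7, 8, 9] study optimal regret when observations are shared freely.

Our proof borrows from the theory of set disjointness. The direct-sum argument is from [13], the paired construction from [14], and the $\sqrt K$ scale for independent sets from [15]. Setting one agent against all the others follows [16]. Disjointness bounds do not apply directly, because an agent can test arms by pulling them. We therefore show that a short dialogue does not even narrow down which arms to test, and combine this with the change of measure of [2]. The algorithm combines arm elimination [19], the random-order scheduling of Anderson and Woll [18], and coding by timing as in [17].

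## 2 Model and Preliminaries

### 2.1 System Model

There are $M$ agents and $K\ge4$ arms. Arm $i$ gives independent Bernoulli rewards with mean $\mu(i)$. Agent $j$ holds a set $\mathcal K_j$ of $K_j$ arms and pulls one of them every $\omega_j$ rounds. Its rate is $\theta_j=1/\omega_j$, and it makes $N_j=\lfloor T/\omega_j\rfloor$ pulls.

An *instance* consists of the means and the local sets. Agent $j$ knows $\mathcal K_j$ but not the other sets. The arm names, horizon, set sizes, rates and delays are public. The agents share a clock and random coins.

As in [1], a message has one recipient and carries one arm index or one reward. After the pulls of any round, each agent may send a finite sequence of messages. A message sent from $j$ to $j'$ in round $t$ is available in round $t+d_{j,j'}+1$. The largest delay is $d$.

In the *random-set model*, each agent holds each arm independently with a public probability $p$, independently of the means. The realized sizes are then private, and an agent with no arms is idle.

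### 2.2 Performance Metrics

The *local gap* of arm $i\in\mathcal K_j$ is $\max_{i'\in\mathcal K_j}\mu(i')-\mu(i)$. The regret $R_T^j$ is the expected sum of the local gaps of agent $j$'s pulls, and $R_T=\sum_jR_T^j$.

The communication complexity $C_T$ is the expected number of messages. If $m_j$ is the expected number that agent $j$ sends or receives, then $\sum_jm_j=2C_T$. When the instance is random, these expectations include it.

### 2.3 Additional Notations and Terminologies

Let $\tilde\Delta_i$ be the smallest positive local gap of arm $i$, or $0$ if there is none. An instance is *$\Delta$-separated* if every positive local gap is at least $\Delta$. Logarithms are natural unless marked, $\mathrm{KL}$ denotes relative entropy, and $\mathrm{TV}$ denotes total variation distance. Put
$$
\bar\theta=\sum_j\theta_j,\qquad L=\log(MKT),\qquad h_j=\log\binom K{K_j}.
$$

## 3 Algorithms

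### 3.1 Confidence Levels and Jobs

Level $\ell\ge1$ has accuracy $\epsilon_\ell=2^{-\ell}$. The *job* $(i,\ell)$ is to collect $n_\ell=\lceil4^\ell L\rceil$ fresh samples of arm $i$. Their average is $\hat\mu_\ell(i)$. Several agents may contribute to one job.

One agent also serves as coordinator. It books pulls $D=d+1$ rounds ahead, and all its instructions take effect with this lag. While an agent is assigned to a job, its pulls are booked to that job. Simultaneous pulls are booked in order of agent index.

A job is *open* until $n_\ell$ pulls have been booked. It then closes and releases its agents, who report their reward sums. The coordinator has the estimate within $2D$ rounds.

### 3.2 CO-SAE: Cooperative Scheduled Arm Elimination

The coordinator consults the local sets only through a call $\mathrm{First}(j,\text{list})$. This call returns the first listed arm that belongs to $\mathcal K_j$, or reports that there is none. The following loop runs concurrently for all agents.

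**Algorithm 1: the coordinator's loop for agent $j$.** Draw an independent uniform ordering $\sigma_j$ of the arms, and let $V$ contain all arms. For $\ell=1,2,\dots$:

1. List the arms $i\in V$ with $(i,\ell)$ open, in the order $\sigma_j$, and call First. If it returns $i$, assign $j$ to $(i,\ell)$ until that job is closed, and then repeat this step.
2. Wait $2D$ rounds.
3. List the arms of $V$ that have a level-$\ell$ estimate, in decreasing order of estimate. Let $i^\circ$ be the result of First.
4. Replace $V$ by the listed arms with $\hat\mu_\ell(i)\ge\hat\mu_\ell(i^\circ)-2\epsilon_\ell$. Make $i^\circ$ the agent's default arm.

An agent uses its default arm for all unbooked pulls. Initially this is any local arm. An agent found to have no arms is dropped.

### 3.3 Communication Policies

A local set can be written in $b_j=\lceil h_j/\log2\rceil$ bits. We use three ways of implementing First.

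**Direct.** In round 1, each agent sends these bits, packed into arm indices. The coordinator then answers all calls itself.

**Timed, with parameter $1\le m\le K$.** Agent $j$ cuts its bits into $m$ pieces. It sends one message in each of $m$ consecutive windows of $2^{\lceil b_j/m\rceil}$ rounds, and the position of the message encodes a piece. It runs UCB1 [3] alone until the windows end. Its loop starts once the coordinator has decoded its set.

**Queried, for random sets.** While the result of a call is undetermined, the coordinator asks the agent about the first $\lceil1/p\rceil$ listed arms that it has never asked that agent about. If fewer remain, it asks about all of them. The list stays fixed during the call.

## 4 Theoretical Results

### 4.1 An Overview of Our Results

All proofs are in the appendix.

**Theorem 1 (Lower bound).** There is a universal constant $c>0$ with the following property. Fix any rates and delays, sizes $2\le K_j\le K/2$, and $0<\Delta\le1/8$. There is a distribution over $\Delta$-separated instances with these sizes such that, for every algorithm and every agent $j$,
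$$
m_j+1\le\frac{c\,h_j}{\log(MK\omega_j/\Delta)}
\quad\Longrightarrow\quad
R_T^j\ge\frac{c\,K_j}{\Delta}\min\left\{\log\frac{N_j\Delta^2}{K_j},\ \frac{h_j}{m_j+1}\right\}. \tag{1}
$$

**Theorem 2 (No gain in the leading constant).** Fix $0<\Delta\le1/8$ and $\varepsilon>0$. Let $T\to\infty$ with unit rates, $K_j=k\ge2$, $K/k\to\infty$ and $MK=T^{o(1)}$. Suppose that an algorithm satisfies $C_T+M=o\big(M\log\binom Kk/\log T\big)$ uniformly over instances. Suppose also that, for each fixed $\delta>0$, its worst regret on $\delta$-separated instances is $T^{o(1)}$.

Then, for all large $T$, there is an instance in which every agent has one arm of mean $\frac12+\Delta$ and $k-1$ arms of mean $\frac12$, and
$$
R_T\ge(1-\varepsilon)\,M(k-1)\,\frac{\Delta\log T}{\mathrm{KL}(\frac12,\frac12+\Delta)}.
$$

**Theorem 3 (Regret and communication of CO-SAE).** For any rates and delays,
$$
R_T\le\sum_{i:\tilde\Delta_i>0}\frac{256L}{\tilde\Delta_i}+O(M+d\bar\theta)+R^+,\qquad C_T\le O\big((M+K)L^2\big)+C^+,
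$$
where the extra terms depend on the policy as follows. For random sets, the sum is averaged over the sets.

| Policy | $C^+$ | $R^+$ |
|---|---|---|
| Direct | $\sum_j\lceil b_j/\lfloor\log_2K\rfloor\rceil$ | $0$ |
| Timed, on $\Delta$-separated instances | $Mm$ | $O\big(\sum_j\frac{K_j}\Delta(\frac{h_j}m+\log K)\big)$ |
| Queried, on random sets | $O((M+K)L^2/p)$ | $O((d+1)(M+K)\log K)$ |

To combine the bounds, take unit rates, bounded delays and $K_j=k\le K/2$, and write $h_*=\log\binom Kk$. Let $R^*(C)$ be the smallest worst-case regret on $\Delta$-separated instances among algorithms with $C_T\le C$ on all such instances.

**Corollary 1 (The tradeoff).** Fix $\gamma\ge1$. Let $T$ be large, and suppose that
$$
\Delta\le\tfrac18,\qquad \max\{M,1/\Delta\}\le K^\gamma,\qquad T\ge(MK/\Delta)^4,\qquad \min\{k,Mk/K\}\ge\log^4T.
$$
There are constants $c_1,c_2>0$ such that
$$
R^*(C)=
\begin{cases}
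\Theta\Big(\dfrac{Mk}\Delta\min\Big\{\log T,\dfrac{Mh_*}C\Big\}\Big), & C\le c_1\dfrac{Mh_*}{\log K},\\[3mm]
\Theta\Big(\dfrac{K\log T}\Delta+M\Big), & C\ge c_2\dfrac{Mh_*}{\log K}.
\end{cases}
$$
All constants depend only on $\gamma$ and the delay bound.

The last hypothesis asks that each agent hold at least $\log^4T$ arms and that the average arm have at least $\log^4T$ holders.

**Theorem 4 (Lower bound for random sets).** Let $4/K\le p\le1/2$ and $0<\Delta\le1/8$. There is a distribution over mean vectors, all giving $\Delta$-separated instances, for which (1) holds in the random-set model with $K_j$ replaced by $pK$ and $h_j$ replaced by $\min\{pK,1/p\}$.

### 4.2 Discussions

**Optimality of the message count.** The threshold in Corollary 1 is $\Theta(Mk)$ for $k\le K^{0.99}$, which is one message for each arm of each agent. It is $\Theta(MK/\log K)$ for $k=\Theta(K)$. Thus, with private sets and constant gaps, the leading term $MK\log T$ in the message bound of CO-AAE can be improved only by logarithmic factors. Its polynomial dependence on the gaps can be removed entirely.

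**Comparison with policies without cooperation.** Up to the factor $1-\varepsilon$, the bound in Theorem 2 is the sum of the Lai–Robbins bounds of $M$ isolated agents. There is also a gap-free version. With unit rates, equal sizes and $T\ge200k$, take $\Delta=\sqrt{ek/T}$ in Theorem 1. If $C_T+M$ is at most a small constant times $Mh_*/L$, the regret is $\Omega(M\sqrt{kT})$. For $k=\Theta(K)$, this raises the threshold of [4] by a factor of order $K/L$.

**Comparison with public sets.** If the sets are known in advance, First costs nothing and $O((M+K)L^2)$ messages suffice. The lower bound therefore depends on the sets being private.

**The role of timing.** Waiting $W$ rounds lets a message carry about $\log W$ extra bits, while learning alone for that long costs about $(k/\Delta)\log W$. This explains the intermediate range of Corollary 1, where the product of regret and messages is constant in order. If messages may carry $w$ bits, the proof of Theorem 1 goes through with $w$ added to the denominator in the hypothesis of (1).

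**Random sets.** Take $M\ge K$, unit rates, bounded delays, $k=pK$ and $T\ge ek/\Delta^2$. The agents can either list their arms or use the queried policy. Up to logarithmic factors, $M\min\{k,K/k\}$ messages then give regret $K/\Delta+M$. By Theorem 4, a budget smaller by logarithmic factors leaves regret $\Omega(Mk/\Delta)$.

## 5 Conclusion

With private local sets, cooperation costs as much as describing the sets, up to a constant factor. Smaller budgets improve on independent learning by at most a logarithmic factor. Three questions remain open: the exact constant in the threshold, sets with more than $K/2$ arms, and the logarithmic factors for random sets.

## Appendix A: Proofs

### A.1 Hiding a Good Arm

Fix an agent $j$ and numbers $0<\Delta'\le\Delta\le1/8$. Consider $n$ disjoint *blocks* of arms. Each arm in a block is either *bad*, with mean $\frac12$, or *good*, with mean $\frac12+\Delta+\Delta'$. The agent holds at most one arm per block. Let $x_r$ describe what it holds in block $r$, and let $g_r$ describe which arms of that block are good.

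All blocks are of one of two kinds. Each kind has a *null* law and a *planted* law.

- **Narrow blocks** have one arm, so $x_r,g_r\in\{0,1\}$. Under the null law, $(x_r,g_r)$ equals $(0,0)$, $(0,1)$, $(1,0)$ with probabilities $a_{00},a_{01},a_{10}$. Under the planted law it equals $(1,1)$. Put $a=a_{10}$ and $h=n\min\{a_{00},a_{01},a_{10}\}$.
- **Wide blocks** have $B\ge2$ pairs of arms. Independently in each pair, a uniformly chosen arm is good and the other is bad. The arm $x_r$ is a uniform bad arm under the null law and a uniform good arm under the planted law. Put $a=1$ and $h=n\log B$.

The agent also holds arms outside the blocks. Their means are fixed, and the largest is $\frac12+\Delta$. This part of its set is generated from $(x_r)_r$ and independent randomness. The rest of the instance, including the other agents' sets, is generated from $(g_r)_r$ and separate independent randomness by any fixed rule.

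With independent blocks, define four laws for the execution:

- Under $\mathbb P$, all blocks are null.
- $\mathbb P_r$ is $\mathbb P$ conditioned on the agent holding an arm in block $r$. This event has probability $a$.
- Under $\bar{\mathbb P}_r$, block $r$ is planted and the others are null.
- $\mathbb Q_r$ is the same as $\bar{\mathbb P}_r$, except that agent $j$'s own pulls of its planted arm have mean $\frac12$.

Let $R$ and $m$ be the agent's regret and expected message count under $\mathbb P$. Let $\bar R$ be its regret under $\bar{\mathbb P}_r$, averaged over $r$.

Fix $N\le N_j$. The transcript $\Pi$ lists the messages sent to or by $j$ in the first $N\omega_j$ rounds, each with its round, direction, other endpoint and content. Including an end marker, each entry has at most $4MKN\omega_j$ possible values. Hence the entropy $H$ of $\Pi$ under $\mathbb P$ satisfies
$$
H\le(m+1)\log(4MKN\omega_j). \tag{2}
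$$

The agent's *view* consists of its set, the shared and private coins, its reward sequences and $\Pi$. Let $\eta$ be the total variation distance between the laws of the view under $\mathbb P_r$ and $\mathbb Q_r$, averaged over $r$.

**Lemma 1.** For narrow blocks, $\eta\le2\sqrt{H/h}$. For wide blocks, with $\bar I=2H/n$,
$$
\eta\le\frac{2(\bar I+2)}{\log B}+\frac{2\sqrt{\bar I+2}}{B^{1/8}}. \tag{3}
$$
In particular, there is a universal $B_0\ge16$ such that $H\le h/64$ implies $\eta\le1/4$, both for narrow blocks and for wide blocks with $B\ge B_0$.

*Proof.* **Reduction to one block.** Under $\mathbb P$, $\mathbb P_r$ and $\mathbb Q_r$, every block arm pays agent $j$ with mean $\frac12$. All three are therefore runs of a single two-party protocol. One party knows $(x_r)_r$ and simulates agent $j$. The other knows $(g_r)_r$ and simulates everyone else.

Fix the shared coins. By induction on rounds, $\Pi=\pi$ holds exactly when each party, given the incoming messages of $\pi$, sends precisely the outgoing messages of $\pi$ at the recorded times. So this event is the intersection of one condition on each party's input and private randomness.

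Independently for each $r$, toss a fair coin, and let $Y_r$ record the coin together with $x_r$ on heads and $g_r$ on tails. Let $Z_r$ consist of the shared coins and $(Y_s)_{s\ne r}$. Given all the $Y_s$, the blocks are independent. Superadditivity of mutual information gives, under $\mathbb P$,
$$
H\ge\sum_rI(x_r,g_r;\Pi\mid Y_r,Z_r)
=\frac12\sum_r\big[I(x_r;\Pi\mid g_r,Z_r)+I(g_r;\Pi\mid x_r,Z_r)\big].
$$

Fix $r$ and a value of $Z_r$, and drop the subscript. Put $I=I(x;\Pi\mid g)+I(g;\Pi\mid x)$. The average of $I$ over $r$ and $Z_r$ is at most $2H/n$.

Given $Z_r$, the two parties' remaining inputs are independent. Consequently
$$
\Pr(\Pi=\pi\mid x,g)=\phi_\pi(x)\psi_\pi(g) \tag{4}
$$
for some nonnegative functions $\phi_\pi,\psi_\pi$. Also, given $(x,g,\Pi)$, the law of the rest of the view does not depend on $g$. It suffices to bound the distance $\eta'$ between the laws of $(x,\Pi)$ under $\mathbb P_r$ and $\mathbb Q_r$. Our bounds will be concave and increasing in $I$, so Jensen's inequality then proves the lemma.

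**Narrow blocks.** Let $p_{xg}$ be the law of $\Pi$ given $(x,g)$. Put $\alpha_1=\mathrm{TV}(p_{00},p_{10})$ and $\alpha_2=\mathrm{TV}(p_{00},p_{01})$. By (4), $p_{00}p_{11}=p_{10}p_{01}$ pointwise. Where $p_{00}>0$,
$$
(p_{10}-p_{11})^+=p_{10}\Big(1-\frac{p_{01}}{p_{00}}\Big)^+\le(p_{10}-p_{00})^++(p_{00}-p_{01})^+.
$$
The resulting inequality is trivial where $p_{00}=0$. Summing gives $\eta'\le\alpha_1+\alpha_2$.

By Pinsker's inequality, a Bernoulli$(s)$ variable that selects between two laws at distance $\alpha$ has mutual information at least $2s(1-s)\alpha^2$ with the outcome. Thus
$$
I\ge\frac{2a_{00}a_{10}}{a_{00}+a_{10}}\alpha_1^2+\frac{2a_{00}a_{01}}{a_{00}+a_{01}}\alpha_2^2\ge\frac hn(\alpha_1^2+\alpha_2^2).
$$
Hence $\eta'\le\sqrt{2nI/h}$, as required.

**Wide blocks.** Let $\chi_x(g)$ indicate that arm $x$ is bad. Relative to the uniform law on pairs $(x,g)$, the null and planted laws have densities $2\chi_x(g)$ and $2(1-\chi_x(g))$. Under the null law, both marginals are uniform and $I(x;g)=\log2$. Therefore
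$$
I(x;\Pi)\le I+\log2,\qquad I(g;\Pi)\le I+\log2. \tag{5}
$$

Fix a transcript $\pi$ of positive null probability. Let $\nu$ be the null posterior of $x$. Let $\beta$ be the probability law on $g$ proportional to $\psi_\pi$, and put $\beta_x=\mathbb E_\beta\chi_x$. By (4), the ratio of the planted to the null probability of $(x,\pi)$ is $(1-\beta_x)/\beta_x$. So
$$
\eta'=\mathbb E\sum_{x:\beta_x>1/2}\nu(x)\frac{2\beta_x-1}{\beta_x}, \tag{6}
$$
where the expectation is over the null transcript.

Call $x$ *heavy* if $\nu(x)>B^{-1/2}$. The heavy arms have uniform measure at most $B^{-1/2}$, so data processing gives
$$
\mathrm{KL}(\nu,\text{uniform})\ge\tfrac12\nu(\text{heavy})\log B-\log2.
$$
The fraction in (6) is at most one. By (5), heavy arms therefore contribute at most $2(I+2)/\log B$.

Let $J$ be the set of remaining arms in the sum, and let $\tau\ge0$ be their contribution for the fixed $\pi$. Define
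$$
w_x=\frac{\nu(x)}{\beta_x},\qquad F(g)=\sum_{x\in J}w_x\chi_x(g),\qquad f=\frac12\sum_{x\in J}w_x.
$$
Then $\tau=2(\mathbb E_\beta F-f)$. For $x\in J$, the null posterior of $(x,g)$ is $w_x\beta(g)\chi_x(g)$. So the null posterior of $g$ is at least $\beta(g)F(g)$, and
$$
\mathbb E\big[|F-f|\,\big|\,\pi\big]\ge\mathbb E_\beta\big[F\,(F-f)^+\big]\ge\mathbb E_\beta\big[((F-f)^+)^2\big]\ge\tau^2/4. \tag{7}
$$

The two values of $\beta_x$ in a pair sum to one, so $J$ contains at most one arm from each pair. For uniform $g$, the variables $\chi_x$ with $x\in J$ are thus independent fair bits. Moreover, $\sum_Jw_x^2\le4\sum_J\nu(x)^2\le4B^{-1/2}$. Hoeffding's lemma gives
$$
\mathbb E_{\rm uniform}\exp\big(B^{1/4}|F-f|\big)\le2e^{1/2}.
$$
Apply the inequality $\mathbb E_PX\le\mathrm{KL}(P,U)+\log\mathbb E_Ue^X$ with $P$ the null posterior of $g$ and $U$ uniform. Averaging over $\pi$ and using (5) and (7),
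$$
\tfrac14B^{1/4}\,\mathbb E\tau^2\le I+2\log2+\tfrac12\le I+2.
$$
Hence $\mathbb E\tau\le2B^{-1/8}\sqrt{I+2}$, which proves (3).

Finally, if $H\le h/64$, the narrow bound is at most $1/4$. The wide bound is then at most $1/16+o(1)$ as $B\to\infty$. ∎

### A.2 From Hiding to Regret

Let $\kappa=\mathrm{KL}(\frac12,\frac12+\Delta+\Delta')$.

**Lemma 2.** If $0<y<v$ and $y/\kappa\le N/2$, then
$$
1\le\frac{\kappa R}{an\Delta y}+\frac{2e^v\bar R}{\Delta'N}+\frac{3y}{(v-y)^2}+\eta. \tag{8}
$$

*Proof.* Put $u=y/\kappa$. Let $E_r$ be the event that the agent pulls its arm in block $r$ fewer than $u$ times in its first $N$ decisions. This event is determined by its view.

Under $\mathbb P$, each pull of a block arm costs $\Delta$. Under $\bar{\mathbb P}_r$, each pull of an arm other than the planted one costs at least $\Delta'$. Hence
$$
\frac1n\sum_r\mathbb P_r(E_r^c)\le\frac R{an\Delta u},\qquad
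\frac1n\sum_r\bar{\mathbb P}_r(E_r)\le\frac{2\bar R}{\Delta'N}. \tag{9}
$$

The laws $\mathbb Q_r$ and $\bar{\mathbb P}_r$ differ only in the agent's own rewards from the planted arm. On an execution with $s$ such rewards, their likelihood ratio is $e^{S_s}$, where $S_s$ is the sum of the rewards' log-likelihood ratios.

Put $z=2(\Delta+\Delta')\le1/2$. Under $\mathbb Q_r$, the increments of $S_s$ are independent with mean
$$
\kappa=-\tfrac12\log(1-z^2)\in[z^2/2,\ 2z^2/3]
$$
and variance $\operatorname{artanh}^2z\le(z\log3)^2\le3\kappa$. Kolmogorov's maximal inequality gives
$$
\mathbb Q_r(E_r)\le e^v\bar{\mathbb P}_r(E_r)+\mathbb Q_r\Big(\max_{s\le u}S_s>v\Big)\le e^v\bar{\mathbb P}_r(E_r)+\frac{3y}{(v-y)^2}.
$$
The average of $\mathbb P_r(E_r)-\mathbb Q_r(E_r)$ is at most $\eta$. Combining this with (9) proves (8). ∎

**Lemma 3.** Suppose that the blocks are narrow, or wide with $B\ge B_0$. Let $\Delta'=\Delta$, $\max\{1,an\}\le k\le K$ and $\Lambda=\log(MK\omega_j/\Delta)$. If $384(m+1)\Lambda\le h$, then
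$$
\max\{R,\bar R\}\ge\frac{an\,y}{60\Delta},\qquad\text{where } y=\min\Big\{\frac13\log\frac{N_j\Delta^2}k,\ \frac h{384(m+1)}\Big\}.
$$

*Proof.* We may assume $y>0$. Take $N=\lceil e^{3y}k/\Delta^2\rceil\le N_j$. Since $8\Delta^2\le\kappa\le11\Delta^2$, we have $y/\kappa\le N/2$. Also,
$$
4MKN\omega_j\le8MK^2\omega_je^{3y}/\Delta^2\le e^{3y+3\Lambda}.
$$
By (2), $H\le3(m+1)(y+\Lambda)\le h/64$, so $\eta\le1/4$.

Take $v=2y+3$. Since $(y+3)^2\ge12y$, the third term of (8) is at most $1/4$. One of the first two terms is therefore at least $1/4$. In the first case, $R\ge an\,y/(44\Delta)$. In the second case, using $e^y\ge ey$,
$$
\bar R\ge\frac{k\,e^{y-3}}{8\Delta}\ge\frac{ky}{60\Delta}.\qquad∎
$$

### A.3 A Proof of Theorem 1

Form $P=\lfloor K/4\rfloor$ pairs of arms. Independently in each pair, give a uniformly chosen arm mean $\frac12+2\Delta$ and the other mean $\frac12$. At least $K/2$ arms remain. One of them, the *reference arm*, has mean $\frac12+\Delta$. The others are *fillers* with mean $\frac12$.

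Given the means, draw the local sets independently. For agent $j$, put $n=\min\{K_j-1,P\}$ and $B=\lfloor P/n\rfloor$. Then $n\ge K_j/4$ and $B\ge K/(16K_j)$.

- **If $B\ge B_0$,** form $n$ wide blocks of $B$ pairs. Give the agent a uniform bad arm from each. With probability $1/2$, choose a uniform block and give it a uniform good arm there instead. Since $B^2\ge K/K_j$, we have $h\ge\frac18K_j\log(K/K_j)$.
- **If $B<B_0$,** use the first arms of $n$ pairs as narrow blocks. Give the agent each bad one with probability $1/2$. Then, with probability $1/2$, choose a uniform block and add its arm if it is good. Here $a_{00}=a_{10}=1/4$, $h\ge K_j/16$ and $K/K_j\le16B_0$.

Add the reference arm, and add fillers in a fixed order until the set has size $K_j$. Every resulting instance is $\Delta$-separated.

Since $h_j\le K_j\log(eK/K_j)$, both cases give $h=\Omega(h_j)$ and $an=\Omega(K_j)$ with universal constants.

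For each agent, there is an event of probability $1/2$ conditioned on which the execution has law $\mathbb P$. There is also an event of probability at least $1/4$ conditioned on which it has law $\frac1n\sum_r\bar{\mathbb P}_r$. In both, the other agents' sets are generated from the means by the same rule. Hence $m\le2m_j$ and $\max\{R,\bar R\}\le4R_T^j$. Lemma 3 with $k=K_j$ proves (1). ∎

### A.4 A Proof of Theorem 2

Choose constants $\Delta'\in(0,\Delta]$ and $\xi\in(0,1/2)$ such that
$$
\frac{1-2\xi}\kappa>\frac{1-\varepsilon}{\mathrm{KL}(\frac12,\frac12+\Delta)}.
$$
Use the wide construction of Section A.3 with good mean $\frac12+\Delta+\Delta'$, and let every agent follow the null law. For large $T$ we have $n=k-1$, so every local set has the stated form. Also $B\to\infty$ and $n\log B=\Theta(\log\binom Kk)$.

Apply Lemma 2 to each agent with $N=T$, $y=(1-2\xi)\log T$ and $v=(1-\xi)\log T$. The planted instances are $\Delta'$-separated, so the second term of (8) is at most $T^{-\xi+o(1)}$. The third term is $O(1/\log T)$.

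By (2) and the message bound, the average of $\bar I$ over the agents is $o(\log B)$. By (3) and concavity, the average of $\eta$ tends to zero. Averaging (8) over the agents now gives
$$
R_T\ge(1-o(1))\,M(k-1)\,\frac{\Delta(1-2\xi)\log T}\kappa.
$$
Some instance in the support has at least this regret. ∎

### A.5 A Proof of Theorem 3

Draw the $n_\ell$ rewards of each job in advance, and hand them out in booking order. Define $S_{j,1}=\mathcal K_j$ and
$$
S_{j,\ell+1}=\Big\{i\in S_{j,\ell}:\ \hat\mu_\ell(i)\ge\max_{i'\in S_{j,\ell}}\hat\mu_\ell(i')-2\epsilon_\ell\Big\}.
$$
When Step 1 ends, the jobs of all arms in $V\cap\mathcal K_j$ are closed. After Step 2, their estimates are available. By induction, $V\cap\mathcal K_j=S_{j,\ell}$ during level $\ell$. These sets do not depend on the orderings $\sigma_j$.

Completing level $\ell$ requires $n_\ell\le MT$. So at most $\ell_{\max}=1+\log_4(MT)$ levels begin.

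**Regret.** By Hoeffding's inequality, all estimates in these levels satisfy $|\hat\mu_\ell(i)-\mu(i)|\le\epsilon_\ell$, except with probability $2K\ell_{\max}e^{-2L}$. The exceptional event contributes $O(1)$ regret.

Outside that event, a best local arm always survives, and every arm of $S_{j,\ell}$ has local gap at most $8\epsilon_\ell$. Job $(i,\ell)$ can therefore cause regret only if $0<\tilde\Delta_i\le8\epsilon_\ell$. The booked pulls of arm $i$ cost at most
$$
\sum_{\ell:\,2^\ell\le8/\tilde\Delta_i}8\epsilon_\ell n_\ell\le\frac{256L}{\tilde\Delta_i}.
$$
The default arm in level $\ell$ lies in $S_{j,\ell}$, so Step 2 costs agent $j$ at most $O((1+D\theta_j)\epsilon_\ell)$. Summing over levels and agents, and including the initial lag, gives $O(M+d\bar\theta)$.

**Number of calls.** Fix a level, the local sets and the job rewards. Order the jobs of this level by closing time, with those that never close placed last.

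Suppose that Step 1 returns $i$ for agent $j$. When that call began, the job of $i$ was open, and the jobs of all arms of $S_{j,\ell}$ preceding $i$ in $\sigma_j$ were closed. Thus $i$ is a left-to-right maximum of the closing order along $\sigma_j$ restricted to $S_{j,\ell}$. No arm is returned twice in this step.

For a fixed order $o$, let $W_j(o)$ count these maxima. It is a sum of independent Bernoulli$(1/s)$ variables over $s\le|S_{j,\ell}|$, so $\mathbb E\,2^{W_j(o)}=|S_{j,\ell}|+1\le K+1$. The actual closing order depends on the orderings, so we bound the maximum over all $o$. By Jensen's inequality and independence across agents,
$$
\mathbb E\max_o\sum_jW_j(o)\le\log_2\big(K!\,(K+1)^M\big)\le(M+K)\log_2(K+1).
$$
Each agent makes at most two further calls per level. So a level has $O((M+K)\log K)$ calls and assignments in expectation.

**Messages.** An assignment needs a start instruction, a stop instruction and a reward sum. These have $O(L)$ bits and fit in $O(L/\log K)$ messages. The same holds for a change of default arm. Summing over levels gives $O((M+K)L^2)$ messages.

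**Extra terms.** The direct row of the table is immediate.

For the timed row, UCB1 has regret at most $\sum_i\big(8\log N/\Delta_i+(1+\pi^2/3)\Delta_i\big)$ after $N$ pulls, where the sum is over positive gaps [3, Theorem 1]. Here $N\le m2^{\lceil b_j/m\rceil}$, so $\log N=O(h_j/m+\log K)$.

For the queried row, the coordinator's history depends on the sets only through the answers it has received. Memberships not yet asked about therefore remain independent Bernoulli$(p)$ variables. A batch of questions ends the call if it exhausts the list or receives a positive answer. Given the past, this has probability at least $1-1/e$, so a call uses fewer than two batches in expectation.

Each batch costs $O(1/p)$ messages and $O(D)$ rounds. In level $\ell$, outside the exceptional event, it causes $O(D\epsilon_\ell)$ regret. Multiplying by the number of calls and summing over levels gives the last row. ∎

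### A.6 A Proof of Corollary 1

The hypotheses give $\log(MK/\Delta)=\Theta(\log K)$, $L\le2\log T$ and $\log(T\Delta^2/k)\ge\frac12\log T$. Since $h_*\ge k\log2$, they also give
$$
h_*=\Omega(\log^4T),\qquad (M+K)L^2=O(Mh_*/\log^2T). \tag{10}
$$

**Below the threshold.** At least half of the agents have $m_j\le4C/M$. For small $c_1$ and large $T$, they satisfy the hypothesis of (1). Summing (1) over them gives the lower bound.

For the upper bound, independent UCB1 suffices if $C\le4Mh_*/\log T$. Otherwise use the timed policy with $m=\lfloor C/(2M)\rfloor$. By (10), it sends at most $C$ messages in expectation. Since $\log K=O(Mh_*/C)$ and $K\log T\le Mk$, its regret is $O\big(\frac{Mk}\Delta\cdot\frac{Mh_*}C\big)$.

**Above the threshold.** The direct policy and (10) give the upper bound.

The lower bound is standard and holds with unlimited communication. Let an algorithm have worst-case regret $R$. Assign $\lfloor K/k\rfloor$ disjoint sets to the agents so that each set has a holder. Give each set one arm of mean $\frac12+\Delta$ and $k-1$ arms of mean $\frac12$. There are at least $K/4$ inferior arms, so one of them is pulled at most $4R/(K\Delta)$ times in expectation.

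Raising that arm's mean to $\frac12+2\Delta$ gives an execution at relative entropy at most $44\Delta R/K$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [20, Theorem 14.2]. Apply it to the event that a fixed holder pulls this arm at least $T/2$ times. This yields
$$
2R\ge\tfrac14T\Delta\,e^{-44\Delta R/K}.
$$
Since $K/\Delta^2\le\sqrt T$, it follows that $R=\Omega(K\log T/\Delta)$.

Finally, let all agents hold the same set, in which a uniformly random arm has mean $3/4$ and the others have mean $1/4$. The first round alone costs at least $M/4$. ∎

### A.7 A Proof of Theorem 4

Use $n=\lfloor K/2\rfloor$ arms as narrow blocks with $\Delta'=\Delta$. Make each of them good independently with probability $q=1/(4pn)\le1/4$. Give all other arms mean $\frac12+\Delta$.

Fix an agent. It holds no good arm with probability $(1-pq)^n\ge3/4$. It holds exactly one with probability $npq(1-pq)^{n-1}\ge3/16$. Independently, it holds an arm outside the blocks with probability at least $1/2$.

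Condition on the last event. Given no good arm, the execution has law $\mathbb P$ with
$$
a_{10}=\frac{p(1-q)}{1-pq}\in\Big[\frac{3p}4,p\Big],\qquad
a_{01}=\frac{q(1-p)}{1-pq}\ge\frac q2,\qquad a_{00}\ge\frac38.
$$
Given exactly one good arm, it has law $\frac1n\sum_r\bar{\mathbb P}_r$.

Hence $m\le12m_j$ and $\max\{R,\bar R\}\le12R_T^j$. Moreover, $an=\Theta(pK)$ and $h=\Omega(\min\{pK,1/p\})$. Lemma 3 with $k=pK$ completes the proof. ∎
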